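# A Sharp Threshold for Global Convergence of an SQP Algorithm with Inherited Step Lengths on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone SQP algorithm of He, Diao and Gao starts each line search from the previous step length, which it multiplies by $\gamma=2$ after a very successful iteration. Its convergence theorem assumes bounded, uniformly positive definite matrices, while its implementation uses Powell's damped BFGS update with damping constant $\theta=0.2$. We determine when the assumption on the matrices can be removed. We consider problems with a strongly convex objective, convex constraints and bounded second derivatives. We assume that the penalty parameter exceeds the multipliers and that the update is made along the SQP direction. In this setting the algorithm converges on every problem if and only if $\gamma\theta\ge1$. Whenever $\gamma\theta<1$, and so for the published parameters, there is a $C^\infty$ problem in two variables on which the iterates converge to a strictly feasible point where the gradient is not zero. This failure cannot occur on unconstrained problems of the same class.

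## 1. Introduction

This paper concerns the global convergence of sequential quadratic programming (SQP) for the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)=0\ \ (1\le j\le m'),\qquad g_j(x)\le0\ \ (m'<j\le m),$$

where $x\in\mathbb R^n$. Following Han [2], progress is measured by the penalty function

$$\Phi(x)=f(x)+r\,V(g(x)),\qquad V(z)=\sum_{j\le m'}|z_j|+\sum_{j>m'}\max(0,z_j).$$

To avoid the Maratos effect, Panier and Tits [5] combined a second order correction with the nonmonotone line search of Ref.[4]. He, Diao and Gao [1] gave a variant with a cheaper iteration. Their line search treats the step length like a trust region radius: it is inherited from the previous iteration, halved after a rejection, and doubled after a very successful step.

Theorem 3.2 of Ref.[1] states that every limit point is a Kuhn-Tucker (K-T) point. It assumes that the matrices $H_k$, their inverses and the search directions are bounded. The implementation in Ref.[1] generates $H_k$ by Powell's damped BFGS formula [3], which does not enforce such bounds.

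For convex problems one expects these assumptions to be unnecessary. Powell [6] dispensed with bounds on the matrices for unconstrained BFGS with a Wolfe search. Byrd and Nocedal did so for backtracking on strongly convex functions [7] and for reduced Hessian SQP methods [8]. These analyses use line searches that do not depend on the previous step length.

The counterexamples known to us lie outside this setting. They involve nonconvex functions [9-11], nonsmooth functions [12], the DFP update [13], or a merit function that changes between iterations [14].

We show that, with inherited step lengths, the answer depends on the product of two constants. Let $\gamma>1$ be the factor by which the step length may grow, and let $\theta\in[0,1)$ be the damping constant. Suppose that $f$ is strongly convex, the constraints are convex, second derivatives are bounded, and $r$ exceeds the multipliers. Let the update be made along the SQP direction. For every memory length and all admissible acceptance thresholds, we prove the following.

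* If $\gamma\theta\ge1$, the iterates converge to the solution, and they do so R-linearly if $\gamma\theta>1$ (Theorem 3.3).
* If $\gamma\theta<1$, there is a $C^\infty$ problem in two variables on which they converge to a point that is not a K-T point (Theorem 4.3).
* If there are no constraints, they cannot converge to a nonstationary point, whatever $\gamma$ and $\theta$ are (Theorem 3.5).

For Powell's value $\theta=0.2$ the critical growth factor is therefore exactly five, and doubling is not enough.

The threshold comes from a competition between two rates. While a small step length recovers at the rate $\gamma$, the determinant of $H_k$ can fall at a rate close to $\theta$. The nearly singular matrix can then produce one very long direction, which cuts the step length again. When $\gamma\theta<1$, each cut can be deeper than the last.

Our upper bounds start from the trace and determinant estimates of Refs.[6,7]. Fitting an objective to a desired BFGS run is a familiar device [9,10], and Ref.[15] does it with a smooth, compactly supported perturbation of a quadratic.

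Section 2 states the algorithm and the basic estimates. Section 3 proves convergence, Section 4 constructs the example, and Section 5 returns to the implementation of Ref.[1].

## 2. Algorithm

Let $L(x,\lambda)=f(x)+\lambda^Tg(x)$. Given $x_k$ and a positive definite matrix $H_k$, let $d_k$ be the solution, and $\lambda^k$ a multiplier vector, of

$$\text{(QP)}\qquad\begin{aligned}\min\quad&\nabla f(x_k)^Td+\tfrac12d^TH_kd\\ \text{s.t.}\quad&g_j(x_k)+\nabla g_j(x_k)^Td=0\quad(j\le m'),\\&g_j(x_k)+\nabla g_j(x_k)^Td\le0\quad(j>m').\end{aligned}$$

Thus $H_kd_k=-\nabla_xL(x_k,\lambda^k)$. The model, the predicted decrease and the reference value are

$$\Psi_k(d)=f(x_k)+\nabla f(x_k)^Td+\tfrac12d^TH_kd+rV\big(g(x_k)+\nabla g(x_k)^Td\big),$$

$$\Delta_k(\alpha)=\Psi_k(0)-\Psi_k(\alpha d_k),\qquad \Phi_k=\max_{0\le l\le\min(k,M)}\Phi(x_{k-l}).$$

Let $\hat d_k$ be the corrected direction of Ref.[1]. It comes from the K-T equations of (QP), restricted to the equalities and the inequalities with positive multipliers, after a shift of the constraint values. We use only one property of it: $\hat d_k=d_k$ if $m'=0$ and $\lambda^k=0$.

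**Algorithm A$(\gamma,\theta)$.**

*Parameters.* $r>0$, $0<\mu_2<\mu_1<1$, an integer $M\ge0$, $\gamma>1$, $\theta\in[0,1)$.

*Step 0.* Choose $x_0$ and a symmetric positive definite $H_0$. Set $\bar\alpha_0=1$ and $k=0$.

*Step 1.* Solve (QP). Stop if $d_k=0$. Otherwise set $\alpha=\bar\alpha_k$.

*Step 2.* If $\Phi(x_k+\alpha d_k)\le\Phi_k-\mu_1\Delta_k(\alpha)$, set $x_{k+1}=x_k+\alpha d_k$ and go to Step 4.

*Step 3.* Let $x(\alpha)=x_k+\alpha d_k+\alpha^2(\hat d_k-d_k)$. If $\Phi(x(\alpha))\le\Phi_k-\mu_2\Delta_k(\alpha)$, set $x_{k+1}=x(\alpha)$. Otherwise halve $\alpha$ and return to Step 2.

*Step 4.* Set $\alpha_k=\alpha$. If $\Phi(x_{k+1})\le\Phi_k-\mu_1\Delta_k(\alpha_k)$, set $\bar\alpha_{k+1}=\min(1,\gamma\alpha_k)$. Otherwise set $\bar\alpha_{k+1}=\alpha_k$.

*Step 5.* Let $s_k=\alpha_kd_k$ and $y_k=\nabla_xL(x_k+s_k,\lambda^k)-\nabla_xL(x_k,\lambda^k)$. Put $\hat y_k=\vartheta_ky_k+(1-\vartheta_k)H_ks_k$, where $\vartheta_k$ is the largest number in $(0,1]$ for which $s_k^T\hat y_k\ge\theta s_k^TH_ks_k$. Set

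$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{\hat y_k\hat y_k^T}{s_k^T\hat y_k},$$

increase $k$ by one, and go to Step 1.

The implementation in Ref.[1] has $\gamma=2$, $\theta=0.2$, $M=3$, $\mu_1=0.8$ and $\mu_2=0.3$. That paper does not say which displacement enters the update after a corrected step. We use $\alpha_kd_k$, and Section 3 relies on this choice. The example of Section 4 never uses a nonzero correction, so it applies equally to the choice $x_{k+1}-x_k$.

We make the following assumptions.

**B1.** The functions $f$ and $g_j$ are twice continuously differentiable with bounded Hessians, and $\nabla^2f\succeq\sigma I$ for some $\sigma>0$. The equality constraints are affine and the inequality constraints are convex.

**B2.** Problem (P) is feasible. By B1, every subproblem (QP) is then feasible.

**B3.** $r>\sup_k\|\lambda^k\|_\infty$.

Assumption B3 is assumption A4 of Ref.[1]. By B1, $\Phi$ is strongly convex. Let $x^*$ be its minimizer, and put $\Phi^*=\Phi(x^*)$ and $E_k=\Phi_k-\Phi^*$. Let $\Lambda=\sup\|\nabla^2f\|+r\sum_j\sup\|\nabla^2g_j\|$, and write

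$$\Delta_k=\Delta_k(1),\qquad\pi_k=d_k^TH_kd_k,\qquad q_k=\frac{\pi_k}{\|d_k\|^2},\qquad p_k=\frac{\|H_kd_k\|^2}{\pi_k},$$

$$\omega_k=\max\Big(\theta,\frac{s_k^Ty_k}{s_k^TH_ks_k}\Big)=\frac{d_k^TH_{k+1}d_k}{\pi_k}=\frac{\det H_{k+1}}{\det H_k}.\tag{2.1}$$

The last two equalities are standard properties of the BFGS formula. The letter $C$ denotes positive constants independent of the iteration index, and $t^\pm=\max(0,\pm t)$.

**Lemma 2.1.** *Assume B1, B2 and $\|\lambda^k\|_\infty\le r$. Let $0<\alpha\le1$.*

**(i)** *The direction $d_k$ minimizes $\Psi_k$. Moreover $\Delta_k=\Phi(x_k)-L(x_k,\lambda^k)+\pi_k/2\ge\pi_k/2$ and $\alpha\Delta_k\le\Delta_k(\alpha)\le\Delta_k$.*

**(ii)** $\Phi(x_k)-\Phi^*\le\Phi(x_k)-L(x_k,\lambda^k)+p_k\pi_k/(2\sigma)\le(1+p_k/\sigma)\Delta_k$.

**(iii)** *$\Phi(x_k+\alpha d_k)\le\Phi(x_k)-\Delta_k(\alpha)+\frac12\Lambda\alpha^2\|d_k\|^2$. If $\alpha\le(1-\mu_1)q_k/\Lambda$, the right side is at most $\Phi(x_k)-\mu_1\Delta_k(\alpha)$, so Step 2 accepts $\alpha$.*

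*Proof.* The multiplier bound gives $\Phi\ge L(\cdot,\lambda^k)$ and

$$\Psi_k(d)\ge L(x_k,\lambda^k)-d_k^TH_kd+\tfrac12d^TH_kd\ge L(x_k,\lambda^k)-\pi_k/2 .$$

The K-T conditions give equality at $d=d_k$. Together with the convexity of $\Psi_k$, this proves (i).

Since $L(\cdot,\lambda^k)$ is $\sigma$-strongly convex, $\Phi^*\ge L(x_k,\lambda^k)-\|H_kd_k\|^2/(2\sigma)$. This proves (ii). Part (iii) follows from Taylor's theorem and $\Delta_k(\alpha)\ge\alpha\pi_k/2$. ∎

Under B1–B3 the line search therefore terminates and $E_k$ is nonincreasing. Hence $\{x_k\}$ and $\{H_kd_k\}$ are bounded.

**Lemma 2.2.** *Assume B1–B3, and let $c_0=(1-\mu_1)\sigma/(2\Lambda)$. Then $p_k\ge q_k\ge\sigma/\omega_k$ and*

$$\alpha_k\ge\min(\bar\alpha_k,\,c_0/\omega_k),\qquad\bar\alpha_{k+1}\ge\min(1,\,\gamma\bar\alpha_k,\,c_0/\omega_k).\tag{2.2}$$

*Furthermore, for $N\ge2$,*

$$\operatorname{tr}H_N+\sum_{k<N}p_k\le CN,\qquad\sum_{k<N}\ln\omega_k\le C\ln N,\qquad\sum_{k<N}(\ln\omega_k)^+\le CN.\tag{2.3}$$

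*Proof.* We have $y_k=W_ks_k$, where $W_k$ is the mean of $\nabla^2_{xx}L(\cdot,\lambda^k)$ along $s_k$, and $\sigma I\preceq W_k\preceq\Lambda I$. Thus $\omega_k\ge\sigma/q_k$. The Cauchy-Schwarz inequality gives $p_k\ge q_k$.

By Lemma 2.1(iii), Step 2 accepts every trial value $\alpha\le2c_0/\omega_k$. If $\bar\alpha_k$ is such a value, then $\alpha_k=\bar\alpha_k$ and $\bar\alpha_{k+1}=\min(1,\gamma\bar\alpha_k)$. Otherwise $\bar\alpha_{k+1}\ge\alpha_k\ge c_0/\omega_k$. This proves (2.2).

The function $y\mapsto\|y\|^2/s_k^Ty$ is convex where $s_k^Ty>0$, and $\vartheta_k\ge1-\theta$. Therefore

$$\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k-p_k+\vartheta_k\Lambda+(1-\vartheta_k)p_k\le\operatorname{tr}H_k-(1-\theta)p_k+\Lambda .$$

Summation gives the first bound in (2.3). The second follows from $\det H_N\le(\operatorname{tr}H_N)^n$. The third follows from the first two and $(\ln\omega_k)^-\le p_k/\sigma$. ∎

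## 3. Global Convergence

Throughout this section B1–B3 hold. If the algorithm stops, it does so at a K-T point, so we assume that it does not stop.

Call iteration $k$ *$K$-good* if $\alpha_k\ge1/K$, $\omega_k\le K$ and $p_k\le K$. Let $\mathcal S_K$ be the set of $k$ such that $\omega_i\le K$ and $p_i\le K$ for $k\le i\le k+M$. By (2.3), for $K\ge2$ the complement of $\mathcal S_K$ has upper density at most $C/\ln K$.

**Lemma 3.1.** **(i)** *For each $K$ there is $\epsilon>0$ such that $E_{k+M+1}\le E_k/(1+\epsilon)$ whenever iterations $k,\dots,k+M$ are $K$-good.*

**(ii)** *If $E_k\not\to0$, then for each $K$ we have $\alpha_k\to0$ along $\mathcal S_K$.*

*Proof.* (i) Let iteration $i$ be $K$-good. Then $\|d_i\|^2\le2K\Delta_i/\sigma$, and Lemma 2.1 gives $\Phi(x_i+\alpha_id_i)-\Phi^*\le C_K\Delta_i$ for a constant $C_K$.

If $x_{i+1}$ comes from Step 3, then $\alpha_i$ failed the test in Step 2, and so $\Phi(x_{i+1})\le\Phi_i<\Phi(x_i+\alpha_id_i)+\Delta_i$. In either case,

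$$\Phi(x_{i+1})-\Phi^*\le(C_K+1)\Delta_i .$$

Acceptance also gives $\Phi(x_{i+1})-\Phi^*\le E_i-\mu_2\Delta_i/K$. Eliminating $\Delta_i$, we obtain $\Phi(x_{i+1})-\Phi^*\le E_i/(1+\epsilon)$ with $\epsilon=\mu_2/(K(C_K+1))$. Apply this for $i=k,\dots,k+M$.

(ii) For $k\in\mathcal S_K$, (2.2) and $\bar\alpha_{i+1}\ge\alpha_i$ give $\alpha_i\ge\min(\alpha_k,c_0/K)$ for $k\le i\le k+M$. If the assertion failed, part (i) would apply infinitely often with one larger value of $K$, and $E_k$ would tend to zero. ∎

The next lemma counts the iterations lost while the step length recovers.

**Lemma 3.2.** *Suppose that, for some real number $A$,*

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}(\ln\omega_k-A)^+<\ln\gamma.\tag{3.1}$$

*Then $E_k\to0$ R-linearly.*

*Proof.* Let $n_j=\lfloor(\ln\omega_j-A)^+/\ln\gamma\rfloor$, and say that $j$ *covers* $k$ if $j-M\le k<j-M+n_j$. At most $\sum_{j<N+M}n_j$ indices below $N$ are covered. By (3.1), the uncovered indices have positive lower density.

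If $k$ is uncovered, then $\omega_j\le e^A\gamma^{k+M+1-j}$ for every $j\le k+M$. Induction in (2.2) gives

$$\alpha_i\ge\min\Big(1,\ \min_{j\le i}c_0\gamma^{i-1-j}/\omega_j\Big).$$

Hence, for $k\le i\le k+M$,

$$\omega_i\le e^A\gamma^{M+1},\qquad\alpha_i\ge\min(1,c_0e^{-A}\gamma^{-M-2}).$$

By (2.3), the indices $k$ for which $p_i>K$ for some $i\in[k,k+M]$ have upper density at most $C/K$. So for large $K$, a set of positive lower density consists of indices that begin $M+1$ consecutive $K$-good iterations. A fixed fraction of these windows can be chosen disjoint, and Lemma 3.1(i) finishes the proof. ∎

**Theorem 3.3.** *Assume B1–B3. If $\gamma\theta\ge1$, then $x_k$ converges to the solution of (P), which is a K-T point. If $\gamma\theta>1$, the convergence is R-linear.*

*Proof.* Since $\omega_k\ge\theta>0$, (2.3) gives

$$\sum_{k<N}(\ln\omega_k-\ln\theta)^+=\sum_{k<N}\ln(\omega_k/\theta)\le N\ln(1/\theta)+C\ln N.\tag{3.2}$$

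If $\gamma\theta>1$, Lemma 3.2 applies with $A=\ln\theta$, and $E_k\to0$ R-linearly.

*The case $\gamma\theta=1$.* Suppose that $E_k\ge E>0$ for all $k$. Put $\theta'=(1+\theta)/2$, and let $\sum_{k<N}p_k\le C_1N$ for all $N$. Divide the iterations into consecutive blocks of length $T\ge4M+2$. Call a block *tame* if its values $p_k$ sum to at most $2C_1T$. The tame blocks have lower density at least $1/2$.

We claim that, for large $T$, all but finitely many tame blocks contain an index with $\omega_k>\theta'$. Suppose instead that $\omega_k\le\theta'$ throughout infinitely many tame blocks. Below, $o(1)$ refers to this sequence of blocks, and the constants do not depend on $T$.

In these blocks $p_k\ge q_k\ge\sigma$. Hence $\|d_k\|\le\|H_kd_k\|/\sigma\le C$ and $\Delta_k\le C$. Feasibility and complementarity in (QP) give

$$\Phi(x_k)-L(x_k,\lambda^k)\le C\|d_k\|\le C\sqrt{\pi_k}.\tag{3.3}$$

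Except at the last $M$ indices of a block, Lemma 3.1(ii) gives $\alpha_k=o(1)$. These steps are accepted in Step 2, so $x_{k+1}-x_k=o(1)$.

Now omit the first $M$ and the last $M+1$ indices of the block. At least $T/2$ indices remain, and at each of them $\Phi(x_k)-\Phi^*=E_k-o(1)\ge E/2$. Lemma 2.1(ii) and (3.3) then give $\pi_k\ge1/(Cp_k)$. Since $d_{k+1}$ minimizes $\Psi_{k+1}$, it follows from (2.1) that

$$\Delta_{k+1}\ge\Psi_{k+1}(0)-\Psi_{k+1}(d_k)=\Delta_k+\tfrac12(1-\omega_k)\pi_k+o(1).$$

Sum this over the remaining indices. As $\Delta_k$ is bounded and $\omega_k\le\theta'<1$, we get $\sum1/p_k\le C+o(1)$. But the Cauchy-Schwarz inequality gives $\sum1/p_k\ge T/(8C_1)$. This is impossible for large $T$, and the claim follows.

Thus the indices with $\omega_k>\theta'$ have positive lower density. Replacing $\theta$ by $\theta'$ on the left of (3.2) lowers each of their terms by $\ln(\theta'/\theta)$ and raises no term. So (3.1) holds with $A=\ln\theta'$, and Lemma 3.2 contradicts $E_k\ge E$. Hence $E_k\to0$.

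*The limit.* In both cases $\frac\sigma2\|x_k-x^*\|^2\le E_k\to0$. Choose $K$ so that $\mathcal S_K$ is infinite. For $k\in\mathcal S_K$ and $\alpha=\min(1,2c_0/K)$, Lemma 2.1 gives $\mu_1\alpha\Delta_k\le\Phi(x_k)-\Phi^*$. So $\Delta_k\to0$ along $\mathcal S_K$, and along this set

$$\Phi(x_k)-L(x_k,\lambda^k)\to0,\qquad\|\nabla_xL(x_k,\lambda^k)\|^2=p_k\pi_k\to0 .$$

Let $\lambda^*$ be a limit point of these multipliers. Then $\nabla_xL(x^*,\lambda^*)=0$ and $rV(g(x^*))=g(x^*)^T\lambda^*$. Since $\|\lambda^*\|_\infty<r$, the second equation gives feasibility and complementarity. By convexity, $x^*$ solves (P). ∎

**Remark 3.4.** If every line search starts from $\bar\alpha_k=1$, then (2.2) holds for every $\gamma$. By (2.3), Lemma 3.2 applies with $A=0$ and a large $\gamma$. The convergence is then R-linear for every $\theta\in[0,1)$, as one expects from Ref.[7]. The failure in Section 4 is therefore caused by inheriting the step length.

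The failure also requires constraints.

**Theorem 3.5.** *Assume B1 and $m=0$. Then $\liminf\|\nabla f(x_k)\|=0$ for every $\gamma>1$ and $\theta\in[0,1)$.*

*Proof.* Suppose not. Then $E_k\not\to0$, and $p_k\pi_k=\|\nabla f(x_k)\|^2$ lies between two positive constants. Define

$$Y_k=\ln(\omega_k\pi_{k+1}/\pi_k)=\ln(\omega_kp_k/p_{k+1})+O(1).$$

Since $\omega_kp_k\ge\sigma$, we have $Y_k\ge-\ln p_{k+1}-C$. Consequently

$$Y_k^-\le C+\sqrt{p_{k+1}},\qquad\ln\omega_k\le Y_k+Y_{k-1}+\ln p_{k+1}+C.\tag{3.4}$$

Also $\pi_N\det H_N=\nabla f(x_N)^T\operatorname{adj}(H_N)\nabla f(x_N)\le C(\operatorname{tr}H_N)^{n-1}$. Hence $\sum_{k<N}Y_k\le C\ln N$.

Here $x_{k+1}=x_k+s_k$, so $-\nabla f(x_{k+1})^Td_k\ge(1-\alpha_k\omega_k)\pi_k$. The Cauchy-Schwarz inequality in the metric $H_{k+1}$ gives $(\nabla f(x_{k+1})^Td_k)^2\le\pi_{k+1}\omega_k\pi_k$. Thus $Y_k\ge2\ln(1-\alpha_k\omega_k)$ whenever $\alpha_k\omega_k<1$. By Lemma 3.1(ii), $Y_k^-\to0$ along each $\mathcal S_K$.

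By (3.4), (2.3) and the Cauchy-Schwarz inequality, the indices outside $\mathcal S_K$ contribute at most $CN/\sqrt{\ln K}$ to $\sum_{k<N}Y_k^-$ for large $N$. Since $K$ is arbitrary, this sum is $o(N)$. Therefore $\sum_{k<N}Y_k^+=o(N)$ as well.

Finally, (3.4) gives $(\ln\omega_k-A)^+\le Y_k^++Y_{k-1}^++Ce^{-A}p_{k+1}$. So (3.1) holds for large $A$, and $E_k\to0$. This is a contradiction. ∎

## 4. Failure Below the Threshold

In this section $\gamma\theta<1$, $n=2$ and $m'=0$. We first build a problem on which short steps near the origin repeat a fixed round of active sets, while $\det H_k$ falls faster than the step length can grow. We then perturb the objective so that, at chosen iterations, the nearly singular matrix produces a very long direction.

Let $e_1,e_2$ be the coordinate vectors, and let $d^\perp$ be $d$ rotated counterclockwise through a right angle. In two variables, the undamped update of $H$ along $d$, with mean Hessian $W$, is

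$$H_+=\frac{\det H}{d^THd}\,d^\perp(d^\perp)^T+\frac{Wdd^TW}{d^TWd}.\tag{4.1}$$

**A round of rank one matrices.** Fix $\eta\in(\theta,1/\gamma)$ and put $\kappa=1/(1+\sqrt\eta)$. For an integer $P\ge2$ and $\beta\ge0$, let

$$b=P^{-3},\qquad T=P+3,\qquad G_0=\operatorname{diag}(b,0),\qquad\varphi(t)=t-1+\beta(t-1)^2 .$$

Put $t_0=1/b$, $t_i=i+1$ for $1\le i\le P$, and $t_{P+1}=1$. Define

$$v_i=\begin{pmatrix}t_i\\ \varphi(t_i)\end{pmatrix},\qquad\nu_i=\frac1{1+\beta(t_i^2-1)}\begin{pmatrix}\varphi'(t_i)\\-1\end{pmatrix}.$$

Then $v_{P+1}=e_1$ and $\nu_i^Tv_i=1$. If $\beta>0$, strict convexity of $\varphi$ gives $\nu_i^Tv_j<1$ for $j\ne i$.

Let $\kappa_i=\kappa$ for $1\le i\le P$, and let $\kappa_{P+1}=b$. For $1\le i\le P+1$ put

$$l_i=t_i-\kappa_i>0,\qquad z_i=e_1-l_i\nu_i,\qquad B_i=z_iz_i^T/\kappa_i .$$

Since $z_i^Tv_i=\kappa_i$, we have

$$-e_1+B_iv_i+l_i\nu_i=0.\tag{4.2}$$

Set $B_0=B_{P+2}=G_0$, and let $\Omega_i=v_i^TB_{i+1}v_i/v_i^TB_iv_i$ for $0\le i\le P+1$.

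When $\beta=0$, we have $z_{i+1}^Tv_i=t_i-t_{i+1}+\kappa_{i+1}$ for $0\le i\le P$. In that case

$$\Omega_0=\frac{b(1/b-2+\kappa)^2}{\kappa},\qquad\Omega_1=\dots=\Omega_{P-1}=\eta,\qquad\Omega_P=\frac{(P+b)^2}{b\kappa},\qquad\Omega_{P+1}=1 .$$

The product of these numbers is $O(P^8\eta^P)$. Also $\Omega_0,\Omega_P\to\infty$ as $P\to\infty$, and $v_i^TG_0v_i=O(1/P)$ for $1\le i\le P$. We can therefore fix a large $P$, then a small $\beta>0$, and then a number $F$, so that

$$\min_i\Omega_i>\theta,\qquad\prod_{i=0}^{P+1}\Omega_i<F<\min(\tfrac14,\gamma^{-T}),\qquad v_i^T(B_{i+1}-G_0)v_i>0\quad(0\le i\le P).\tag{4.3}$$

For $0\le i\le P$, define the positive semidefinite matrix

$$A_i=\frac{(B_{i+1}-G_0)v_iv_i^T(B_{i+1}-G_0)}{v_i^T(B_{i+1}-G_0)v_i}.$$

It satisfies

$$(G_0+A_i)v_i=B_{i+1}v_i.\tag{4.4}$$

**The constraints.** Let $h=\varphi(t_0)$, $\xi^*=h\varphi'(t_0)/(2b)$ and $\nu^\pm=((1\pm\beta')\varphi'(t_0),-1)^T$. For small positive $\beta'$ and $\varepsilon$, we use the $P+4$ convex constraint functions

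$$\begin{aligned}g_0^+(x)&=(\nu^+)^T(x-v_0+\varepsilon\xi^*e_1),\\ g_0^-(x)&=(\nu^-)^T(x-v_0+\varepsilon\xi^*e_1)+x^TA_0x/(2\varepsilon h),\\ g_i(x)&=\nu_i^Tx-1+x^TA_ix/(2l_i)\qquad(1\le i\le P),\\ g_{P+1}^\pm(x)&=(\nu_{P+1}\pm\beta'e_2)^Tx-1 .\end{aligned}$$

Fix $\beta'\in(0,\frac14]$ so small that, uniformly for small $\varepsilon$, the affine part of each constraint with subscript $i$ is negative at the origin and at every $v_j$ with $j\ne i$. At the origin, every constraint gradient has a negative second component.

**The unperturbed objective.** Near the origin, define

$$R(x)=\big[(x-e_1)^T\operatorname{diag}(1,\varepsilon)(x-e_1)\big]^{1/2},\qquad\bar f=(1-b)R+\tfrac12bR^2 .$$

Then $\nabla\bar f(0)=-e_1$ and $\nabla^2\bar f(0)=G:=\operatorname{diag}(b,\varepsilon)$. The vector fields

$$u=-\nabla R,\qquad a=(e_1-x)/R,\qquad w=a^\perp$$

are constant along rays from $e_1$. They satisfy $u^Ta=w^Tu^\perp=1$ and $\nabla\bar f=-(1-b+bR)u$. At the origin, $u=a=e_1$ and $w=e_2$. Define

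$$S(x,c,\zeta)=b(u-\zeta w)(u-\zeta w)^T+c\,ww^T,$$

a matrix with determinant $bc$.

**Lemma 4.1.** *Suppose that $d_k=e_1-x_k$ and $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k<1$. Suppose that only affine constraints have nonzero multipliers and that the update is undamped. If*

$$\nabla f(x_k)=\nabla\bar f(x_k)+\zeta\alpha_kbR(x_k)w(x_k),\qquad\nabla f(x_{k+1})=\nabla\bar f(x_{k+1}),$$

*then $H_{k+1}=S(x_{k+1},c,\zeta)$ with $c=\det H_{k+1}/b$.*

*Proof.* We have $R(x_{k+1})=(1-\alpha_k)R(x_k)$, and $u,a,w$ take the same values at both points. Hence $s_k=\alpha_kR(x_k)a$ and $y_k=\alpha_kbR(x_k)(u-\zeta w)$. The second term in (4.1) is $b(u-\zeta w)(u-\zeta w)^T$, and the first is a multiple of $ww^T$. ∎

We call $T$ consecutive iterations, as described in the next lemma, a *round*.

**Lemma 4.2.** *There are $\varepsilon\in(0,1)$, $\delta>0$ and $C$ with the following property. Let $f\in C^2$ satisfy $\nabla f(0)=-e_1$ and $\|\nabla^2f-G\|\le\delta$ everywhere. Suppose that $\nabla f(x_k)=\nabla\bar f(x_k)$ and $H_k=S(x_k,c,\zeta)$, where either*

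$$\text{(a)}\ \ \zeta=0,\ \ 0<c\le\varepsilon/3,\qquad\text{or}\qquad\text{(b)}\ \ 0<\zeta\le\delta,\ \ 0<c\le\delta\zeta^2 .$$

*Take $T$ steps $x_{i+1}=x_i+\alpha_id_i$ with arbitrary $\alpha_i\in(0,1]$, updating by Step 5. As long as the iterates have norm at most $\delta$, the following statements hold.*

**(i)** *In case (a), $\|d_k-v_0\|\le\frac14$. In case (b), $\lambda^k=0$, $\|(c/\zeta)d_k-e_2\|\le\frac14$ and $|\nabla f(x_k)^Td_k|\le C\zeta\|d_k\|$.*

**(ii)** *$\|d_{k+1+i}-v_i\|\le\frac14$ for $0\le i\le P+1$. At the last step only $g^\pm_{P+1}$ are active, and $d_{k+T-1}=e_1-x_{k+T-1}$.*

**(iii)** *No update is damped, $\|\lambda^i\|_\infty\le P+1$ and $\|H_i\|\le C$. Also $q_i\ge1/C$, except at the first step of case (b).*

**(iv)** *$\det H_{k+T}\le Fbc$ in case (a), and $\det H_{k+T}\le Fb\varepsilon$ in case (b).*

*Proof.* We prescribe an active set at each step and verify the K-T conditions. We begin with the *frozen* iteration, in which (QP) is always formed at $x=0$ and (4.1) is used with $W=G+\sum_j\lambda_j\nabla^2g_j$. In this part of the proof we let $\varepsilon\to0$.

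*The subproblem near $v_0$.* Suppose that, for some $\tilde c\in[0,1]$,

$$H=G_0+O(\varepsilon),\qquad Hv_0=e_1+\tilde c\,\varepsilon he_2+O(\varepsilon^2).\tag{4.5}$$

Make one of $g_0^\pm$ active. Write the direction as $v_0+\varepsilon\xi$ and the multiplier as $\varepsilon l$. The K-T equations become

$$H\xi+l\nu^\pm=-\tilde che_2+O(\varepsilon),\qquad(\nu^\pm)^T(\xi+\xi^*e_1)=0 .$$

This system is nonsingular in the limit, and its solution satisfies

$$l\to\tilde ch,\qquad e_1^T\xi+\xi^*\to\xi^*\big(1-2\tilde c(1\pm\beta')\big).$$

The linearization of the other constraint of the pair has the value $\mp2\beta'\varphi'(t_0)\varepsilon(e_1^T\xi+\xi^*)$. For small $\varepsilon$ it is negative if $g_0^+$ is active and $\tilde c\le\frac13$. It is also negative if $g_0^-$ is active and $\tilde c=1$. All remaining linearized constraints hold strictly.

*The first frozen step.* In case (a), $H=\operatorname{diag}(b,c)$ satisfies (4.5) with $\tilde c=c/\varepsilon$. We allow the whole compact range $\tilde c\in[0,\frac13]$ and make $g_0^+$ active. The sign of its multiplier is checked at the end of the proof.

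Here $W=G$ and $d=v_0+O(\varepsilon)$, so $d^TWd/d^THd\to1$. By (4.1), $H_+=G_0+O(\varepsilon)$. Since $H_+d=Gd$,

$$H_+v_0=Gv_0+(H_+-G)(v_0-d)=Gv_0+O(\varepsilon^2).$$

Thus $H_+$ satisfies (4.5) with $\tilde c=1$. In case (b), we define the frozen matrix after the first step to be $G$, which also satisfies (4.5) with $\tilde c=1$.

*The remaining frozen steps.* At the second step $g_0^-$ is active, with multiplier $\varepsilon h(1+o(1))$. Hence $d\to v_0$ and $W\to G_0+A_0$. Since $\det H\to0$ and $B_1$ has rank one, (4.1) and (4.4) show that the next matrix tends to $B_1$.

Suppose that $H\to B_i$, where $1\le i\le P$, and make $g_i$ active. The limiting K-T system is nonsingular because $z_i$ and $\nu_i$ are linearly independent. By (4.2), its solution is $(v_i,l_i)$, and all other linearized constraints hold strictly there. Thus $W\to G_0+A_i$, and the next matrix tends to $B_{i+1}$.

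When $H\to B_{P+1}$, make both $g^\pm_{P+1}$ active. Then $d=e_1$, both multipliers tend to $l_{P+1}/2>0$, and $W\to G_0$.

The ratios $d^TWd/d^THd$ at these $P+2$ steps tend to $\Omega_0,\dots,\Omega_{P+1}$. All limits are uniform in the initial value $\tilde c\in[0,\frac13]$. By (4.3), we can fix $\varepsilon$ so that the following hold with strict inequalities:

* every ratio exceeds $\theta$;
* the product of the ratios is below $F$, where the first step is omitted in case (b);
* the directions lie within $\frac14$ of the stated points $v_i$, and the multipliers are below $P+1$;
* the inactive constraints hold, and the active multipliers after the first step are positive.

*The true first step in case (b).* Now let $\delta\to0$. Direct substitution shows that the solution of $H_kd=-\nabla f(x_k)$ is

$$d=(1-b+bR)\Big[\Big(\frac1b+\frac{\zeta^2}c\Big)a+\frac\zeta c\,u^\perp\Big],$$

and that

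$$d^TH_kd=-\nabla f(x_k)^Td=(1-b+bR)^2\Big(\frac1b+\frac{\zeta^2}c\Big).$$

Thus $(c/\zeta)d\to e_2$. For small $\delta$, every constraint has a negative value at $x_k$ and a negative derivative along $d$. So $d_k=d$ and $\lambda^k=0$, and (i) follows in this case.

Because $c/\zeta^2\to0$, the two terms in (4.1) tend to $be_1e_1^T$ and $\varepsilon e_2e_2^T$. The ratio $d^TWd/d^TH_kd$ is asymptotic to $\varepsilon/c$, so there is no damping. Hence $H_{k+1}\to G$.

*The other true steps.* Their directions, multipliers and matrices are obtained from finitely many nonsingular linear systems and from (4.1), whose denominators stay positive. They therefore tend to the frozen values as $\delta\to0$, uniformly in $c$ and in the step lengths. So the strict inequalities above persist. At the last step the two affine constraints force $x+d=e_1$.

It remains to check the sign of the first multiplier $\lambda$ in case (a). The stationarity equation is

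$$-(1-b+bR)u+b(u^Td)u+c(w^Td)w+\lambda\nu^+=0 .$$

Its inner product with $u^\perp$ gives $c\,w^Td+\lambda(\nu^+)^Tu^\perp=0$. Here $w^Td$ is close to $h>0$, and $(\nu^+)^Tu^\perp$ is close to $-1$. Hence $\lambda>0$, however small $c$ is.

The prescribed active sets are therefore the true ones. This proves (i)–(iii), and (iv) follows from (2.1). ∎

**Theorem 4.3.** *Let $\gamma\theta<1$, $M\ge0$ and $0<\mu_2<\mu_1<1$. There is a problem in two variables satisfying B1 and B2, with $f\in C^\infty$ and finitely many affine or convex quadratic inequality constraints, together with $r$ and $x_0$, such that Algorithm A$(\gamma,\theta)$ with $H_0=I$ has the following behavior.*

**(i)** *Assumption B3 holds and $\{H_k\}$ is bounded. No update is damped, and no nonzero correction is used.*

**(ii)** *The iterates are strictly feasible and converge to a strictly feasible point $\bar x$ with $\nabla f(\bar x)\ne0$.*

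*Proof.* Take the constraints above and $r=P+2$. Reduce $\delta$ so that $\delta<\sigma:=\frac12\min(b,\varepsilon)$, and so that on the ball $\|x\|\le\delta$ all constraints are negative and $\|w\|\le2$. Every $f$ allowed in Lemma 4.2 then satisfies B1, with a common bound $\Lambda$. It also satisfies $\|\nabla f+e_1\|\le\frac12$ on this ball.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, supported in the unit ball, and equal to one for $\|x\|\le\frac12$. Let $Q$ be the second order Taylor polynomial of $\bar f$ at the origin, and set

$$f_*=Q+\chi(x/\delta_1)(\bar f-Q).$$

We have $\|\nabla^2f_*-G\|=O(\delta_1)$ uniformly. Choose $\delta_1\le\delta$ so that this norm is at most $\delta/2$. On the ball $U=\{\|x\|\le\delta_1/2\}$ we have $f_*=\bar f$.

By (4.3), $F=\gamma^{-\psi T}$ for some $\psi>1$. Choose $K\ge3$ with $(K-1)\psi>K$. Put $\zeta_j=2^{-j^2}$ and $\ell=(1,1)^T$.

We construct objectives $f_j$ and indices $k_j$ for $j\ge J$, where $J$ is large. The run for $f_j$ will stay in $U$ up to the index $k=k_j$, with $\ell^Tx_i$ strictly increasing. At that index it will satisfy

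$$H_k=S(x_k,c_j,\zeta_j),\qquad0<c_j\le\zeta_j^K,\qquad\Phi_k-\Phi(x_k)\le C_24^{-j},\tag{4.6}$$

$$\operatorname{supp}(f_j-f_*)\subset\{x:0<\ell^Tx<\ell^Tx_k\}.\tag{4.7}$$

We start with $f_J=f_*$, $k_J=0$, $x_0=0$ and $H_0=S(0,\zeta_J^K,\zeta_J)$.

All constants below are independent of $j$ and $J$. We shall see that stage $j$ adds at most $C2^{-j}$ to the length of the path and to the norm of the Hessian perturbation. So for large $J$, by induction on the iterations, the path stays in $U$ and $\|\nabla^2f_j-G\|\le\delta$.

Assume (4.6) and (4.7) at $k=k_j$.

*The step length collapses.* Case (b) of Lemma 4.2 applies. Since $\lambda^k=0$, we have $\hat d_k=d_k$ and $x_{k+1}=x_k+s_k$. Also $f_j(x_{k+1})\le\Phi(x_{k+1})\le\Phi_k$ and $\Phi(x_k)=f_j(x_k)$. Strong convexity gives

$$\tfrac\sigma2\|s_k\|^2\le f_j(x_{k+1})-f_j(x_k)-\nabla f_j(x_k)^Ts_k\le C_24^{-j}+C\zeta_j\|s_k\| .$$

Thus $\|s_k\|\le C2^{-j}\le\frac12$. Since $\|d_k\|\ge\zeta_j/(2c_j)$, we obtain

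$$\alpha_k\le\zeta_j^{K-1}.\tag{4.8}$$

*The step length recovers while the determinant falls.* Consider the following iterations, as long as their first trial values are at most $\gamma^T4^{-j-1}$. By Lemmas 4.2(iii) and 2.1(iii), each first trial value is accepted in Step 2 and is then multiplied by $\gamma$.

By Lemma 4.2, $\ell^Td_k>0$, and $\ell^Td_i\ge\frac12$ at these later iterations. Hence (4.7) shows that $\nabla f_j=\nabla\bar f$ at every new iterate. By Lemma 4.1 with $\zeta=0$, and since $F<\frac14$, each round ends in case (a) of Lemma 4.2. After $N$ rounds the determinant is at most $b\varepsilon F^N$.

Let $k'=k+NT$, where $N\ge1$ is the least integer with $\alpha_{k'-1}\ge4^{-j-1}$. By (4.8),

$$\gamma^{NT}\ge4^{-j-1}\zeta_j^{1-K}.$$

For large $J$ this gives $N\ge2$ and $NT>M+2$. By the minimality of $N$, we have $\alpha_{k'-1}\le\gamma^T4^{-j-1}$. It also gives

$$\frac{\det H_{k'}}b\le\varepsilon F^N\le\big(4^{j+1}\zeta_j^{K-1}\big)^\psi\le\zeta_{j+1}^K,\tag{4.9}$$

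where the last inequality holds for large $J$ because $(K-1)\psi>K$.

The directions from $x_{k+1}$ to $x_{k'}$ are bounded, and their step lengths form a geometric progression. So this part of the path has length at most $C4^{-j}$. It contains the last $M$ steps, and objective gradients have norm at most $\frac32$ on $U$. Hence

$$\Phi_{k'}-\Phi(x_{k'})\le C_24^{-j-1},\tag{4.10}$$

where $C_2$ depends only on $\gamma$, $T$ and the points $v_i$. We take this as the constant in (4.6).

*A perturbation prepares the next collapse.* Let $x'=x_{k'-1}$ and $\varrho=4^{-j-2}/\gamma$. Define $f_{j+1}=f_j+\phi_j$, where

$$\phi_j(x)=\zeta_{j+1}\,\alpha_{k'-1}\,bR(x')\ \chi\Big(\frac{x-x'}\varrho\Big)\,\big(2\varrho+w(x')^T(x-x')\big).$$

This function is nonnegative. For each integer $p\ge0$,

$$\|\phi_j\|_{C^p}\le C(p)\,2^{-(j+1)^2}4^{pj}.\tag{4.11}$$

Each of the two steps adjacent to $x'$ increases $\ell^Tx$ by at least $2\varrho$. The support of $\phi_j$ therefore lies in the open strip

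$$\ell^Tx_{k'-2}<\ell^Tx<\ell^Tx_{k'}.\tag{4.12}$$

We check that $f_{j+1}$ generates the same points $x_0,\dots,x_{k'}$. Up to $x_{k'-2}$, values and gradients at the iterates are unchanged. Rejected trial points remain rejected because $\phi_j\ge0$. So the run is unchanged up to that point, and so is $d_{k'-2}$.

Lemma 4.2 applies to the last round with $f_{j+1}$ as well. The last two trial values are therefore still accepted in Step 2, and the last direction is still $e_1-x'$. Hence $x_{k'-1}$ and $x_{k'}$ are unchanged, and the bounds (4.9) and (4.10) remain valid.

The gradient $\nabla\phi_j(x')$ is the one required in Lemma 4.1 with $\zeta=\zeta_{j+1}$. Thus (4.6) and (4.7) hold for $j+1$, with $k_{j+1}=k'$. This completes the induction.

*The limit.* By (4.11), $f=f_*+\sum_{j\ge J}\phi_j$ is $C^\infty$ and satisfies $\|\nabla^2f-G\|\le\delta$. By (4.12), $f-f_j$ is nonnegative and vanishes near $x_0,\dots,x_{k_j}$. So $f$ generates the constructed run.

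The path has finite length and lies in $U$. It therefore converges to some $\bar x\in U$. This point is strictly feasible, and $\|\nabla f(\bar x)\|\ge\frac12$.

Lemma 4.2(iii) gives B3, the bound on $H_k$ and the absence of damping. Step 3 is reached only at the indices $k_j$, where $\hat d_k=d_k$.

Finally, change variables to $\tilde x=H_0^{1/2}x$. The subproblem, the acceptance tests and the update are invariant under this change, and the corrections remain zero. In the new variables the initial matrix is $I$. ∎

## 5. Consequences for the Implementation

Theorems 3.3 and 4.3 together give the threshold.

**Corollary 5.1.** *Fix $M\ge0$ and $0<\mu_2<\mu_1<1$. Every run of Algorithm A$(\gamma,\theta)$ satisfying B1–B3 stops at, or converges to, the solution of (P) if and only if $\gamma\theta\ge1$.*

The implementation of Ref.[1] has $\gamma\theta=0.4$, so Theorem 4.3 applies to it. This does not contradict Theorem 3.2 of Ref.[1], because $\{H_k^{-1}\}$ and the search directions are unbounded in the example. It shows that these hypotheses cannot be traded for strong convexity and the BFGS update, although all the other hypotheses of that theorem hold.

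Under B1–B3, and with the update of Step 5, any one of the following changes restores convergence:

* Use a growth factor $\gamma\ge5$. The value $\gamma=8$ keeps the step lengths powers of two and gives R-linear convergence.
* Keep the doubling rule and use a damping constant $\theta\ge\frac12$.
* Start every line search from the unit step.

The example is a worst case construction. It has one specially chosen starting point and an objective that is smooth but not analytic. Its number of constraints grows as $\gamma\theta$ approaches one. We do not know whether, under B1–B3, the same failure can occur with analytic data or from an open set of starting points.
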